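# Hardness of matchings between clusters of clusters: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two clusterings of a data set can be compared by grouping their clusters into meta-clusters of bounded diameter. Cazals, Mazauric and Tetley formalized this task as the $(k,D)$-family-matching and $D$-family-matching problems. Using two different reductions, they showed that the former is NP-complete for every constant $D\ge2$, and the latter for $D=2$.

We obtain both theorems, for every $D\ge 2$, from one reduction. Its graph has one path per variable and one node per clause of a monotone formula. The optimal score is an explicit offset plus the maximum number of satisfiable clauses. The analysis uses no exchange argument and no case distinction on $D$. Two complements treat graphs of maximum degree three and constant values of $k$.

**Key-words:** comparison of clusterings, bounded diameter, NP-completeness, monotone satisfiability

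## 1 Introduction

### 1.1 Family-matchings: origin and known hardness proofs

**Comparing clusterings.** A one-to-one matching of clusters cannot record that a cluster has been split, or that several have been merged. Cazals, Mazauric and Tetley [2] therefore match groups of clusters. Each group must have diameter at most $D$ in the graph of overlaps between clusters. The number $k$ of groups is either prescribed or free.

**Hardness proofs.** Three lines of earlier work are relevant.

In *reductions from set packing* [2, Section C.1], the two problems are treated separately. For prescribed $k$, each set receives a pendant path ending in a heavy edge, and one bounds the weight of every subgraph of diameter at most $D$. For free $k$ and $D=2$, a second gadget with weights 2 and 5 is used, and an optimal solution is normalized by a case analysis of local exchanges. The study continues in a journal paper with Watrigant [3]. As we recall it, that paper extends the set packing approach to APX-hardness in bounded degree; we have not checked this against its full text.

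In *reductions from domination*, one exploits the correspondence between spanning star forests and dominating sets [11]. Feng, Xiao and Tian [7, Theorem 7.3] recently obtained in this way a result that implies the case $D=2$, even with unit weights. Their argument is short. It combines that correspondence with a subdivision property of the domination number and with the fact that, at girth at least six, subgraphs of diameter two are stars. It concerns $D=2$ only.

In *work on clubs*, that is, node sets inducing subgraphs of bounded diameter, Monti and Sinaimeri [10] reduce monotone satisfiability to partitioning a bipartite graph into two clubs of diameter three. They also use the diameter bound to keep positive and negative clauses apart. Their objective is different, and their construction needs auxiliary nodes for pairs of clauses.

### 1.2 Main contributions

**Rationale.** A path on $D$ nodes can take any number of leaves at one end without its diameter exceeding $D$, but it cannot take leaves at both ends. It therefore behaves as a Boolean variable, with clauses as the leaves. Using a weighted path to consume the diameter budget is an idea of [2], where only one end is attached to the rest of the graph. We attach both ends.

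**Contributions.** Section 2 defines the problems and Section 3 states the results. The entire proof of Theorems 1 and 2 of [2] is in Section A.1. It consists of one construction and one lemma for each direction, and it assumes only the NP-completeness of satisfiability. Sections A.2 and A.3 prove two complements, on which the main proof does not depend. Our contribution is the proof; we claim no priority for the statements.

## 2 Comparing clusterings: the two graph problems

The following notions are from [2]. The *intersection graph* of two clusterings has one node per cluster. Two clusters sharing items are joined by an edge, weighted by the number of shared items.

Every bipartite graph with positive integer weights and no isolated node arises in this way: create $w_e$ items for each edge $e$, and let each node be the cluster of the items of its edges. All weights below are polynomially bounded, so our results hold whether the input is the graph or the pair of clusterings.

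**Definition 1** (Family-matching). *A $D$-family-matching of $G=(V,E,w)$ is a family $\mathcal S$ of disjoint non-empty subsets of $V$, each inducing a subgraph of diameter at most $D$. It is a $(k,D)$-family-matching if it has exactly $k$ sets. An edge is* kept *if its two ends lie in the same set. The score $\Phi(\mathcal S)$ is the total weight of the kept edges.*

**Definition 2** (Family-matching problems). *The $(k,D)$-family-matching problem asks, given $G$ and $k$, for the maximum score $\Phi_{k,D}(G)$ of a $(k,D)$-family-matching. The $D$-family-matching problem asks, given $G$, for $\Phi_D(G)=\max_k\Phi_{k,D}(G)$. The decision versions ask whether these values reach a given threshold.*

## 3 Both problems are hard for every D ≥ 2

### 3.1 NP-completeness results

**Theorem 1.** *For every constant $D\ge2$, the decision versions of the $(k,D)$-family-matching problem and of the $D$-family-matching problem are NP-complete.*

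The first assertion is Theorem 1 of [2]. The second, for $D=2$, is Theorem 2 of [2].

### 3.2 Hardness of approximation with maximum degree three

Both problems are polynomial for maximum degree two [2]. Applying the same reduction to sparse formulas settles the next degree.

**Corollary 1.** *For every constant $D\ge2$, there is $\delta>0$ such that approximating either problem within a factor $1-\delta$ is NP-hard, even for maximum degree three and weights in $\{1,3\}$.*

### 3.3 Hardness with a constant number of sets

In the reduction of [2], as in ours, $k$ belongs to the input. The wording of Theorem 1 of [2] could also be read as fixing $k$ in advance. That reading is not proved there, but it is true.

**Proposition 1.** *For all constants $k\ge1$ and $D\ge2$, the decision version of the $(k,D)$-family-matching problem is NP-complete.*

## 4 Outlook

The gap in Corollary 1 is of order $1/D$, because the paths carry most of the score. It would be interesting to find an equally short reduction whose gap does not depend on $D$, or one that uses unit weights for every $D$.

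## References

[1] J.-M. Bourjolly, G. Laporte, and G. Pesant. An exact algorithm for the maximum k-club problem in an undirected graph. *European J. Oper. Res.*, 138:21–28, 2002.

[2] F. Cazals, D. Mazauric, and R. Tetley. Clustering stability revealed by matchings between clusters of clusters. Research Report RR-8992, Inria, 2016.

[3] F. Cazals, D. Mazauric, R. Tetley, and R. Watrigant. Comparing two clusterings using matchings between clusters of clusters. *ACM J. Exp. Algorithmics*, 24, 2019.

[4] S. Cook. The complexity of theorem-proving procedures. In *STOC*, pages 151–158, 1971.

[5] M. Dawande, P. Keskinocak, J. Swaminathan, and S. Tayur. On bipartite and multipartite clique problems. *J. Algorithms*, 41:388–403, 2001.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45:634–652, 1998.

[7] Y. Feng, M. Xiao, and K. Tian. Kernelization of 2-club cluster edge deletion: the role of short cycles. arXiv:2612.35164, 2026.

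[8] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[10] A. Monti and B. Sinaimeri. Disjoint covering of bipartite graphs with s-clubs. arXiv:2409.14783, 2024.

[11] C. T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller, and L. Zhang. Approximating the spanning star forest problem and its application to genomic sequence alignment. *SIAM J. Comput.*, 38:946–962, 2008.

[12] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8:85–89, 1984.

## A Appendix - Both problems are hard for every D ≥ 2

### A.1 NP-completeness results

A CNF formula is *monotone* if each clause is either *positive* (no literal is negated) or *negative* (all literals are negated). Clauses are non-empty. Satisfiability of monotone formulas is NP-complete [8]. Indeed, given an instance of SAT [4], replace every literal $\neg x$ by a new variable $x'$, then add the clause $\neg x\vee\neg x'$. A solution of the old formula extends by $x'=\neg x$. A solution of the new formula solves the old one, since $x'$ implies $\neg x$.

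Fix $D\ge2$ and a monotone formula $\varphi$ with $p$ variables and $q\ge 1$ clauses. Let $W$ be an integer such that every variable occurs in at most $W$ clauses, for instance $W=q$.

**Definition 3** (Construction of the graph $G$).

- *Each variable $x$ gives a path $P_x=(x_1,\dots,x_D)$ whose edges have weight $W$. The node $x_i$ has level $i$.*
- *Each positive clause is a node of level $0$, joined to $x_1$ for each of its variables $x$.*
- *Each negative clause is a node of level $D+1$, joined to $x_D$ for each of its variables $x$.*

*Edges incident to clauses have weight $1$.*

Every edge joins consecutive levels, so $G$ is bipartite. It has no isolated node, so it is an intersection graph. Let $B=p(D-1)W$ be the total weight of the paths.

**Lemma 1.** *If an assignment satisfies $s$ clauses, then $G$ has a $(p,D)$-family-matching of score $B+s$.*

*Proof of Lemma 1.* Start with the $p$ paths as sets. Add each satisfied clause to the set of one variable that satisfies it. A true variable receives only positive clauses, and a false one only negative clauses. Each set thus induces a path on $D$ nodes with leaves attached at a single end, which has diameter at most $D$ since $D\ge2$. The score is $B+s$. □

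**Lemma 2.** *For every $D$-family-matching $\mathcal S$ of $G$, some assignment satisfies at least $\Phi(\mathcal S)-B$ clauses.*

*Proof of Lemma 2.* Each edge changes the level by one, which gives two facts.

**(a)** *No set contains both a positive and a negative clause.* Their levels differ by $D+1$.

**(b)** *No set contains two whole paths $P_x$ and $P_y$.* A walk from $x_1$ to $y_D$ must visit a clause. It goes from level $1$ to level $D$ through level $0$ or $D+1$, so its length is at least $D+1$.

Call $x$ *intact* if $P_x$ lies within one set of $\mathcal S$, denoted $S_x$. Make $x$ true if it is intact and $S_x$ contains a positive clause, and false otherwise. Charge the weight of each kept edge to the unique variable whose path it touches.

- If $x$ is not intact, some edge of $P_x$ is not kept. That edge weighs $W$, while the clause edges touching $P_x$ weigh at most $W$ in total. So $x$ is charged at most $(D-1)W$.
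- If $x$ is intact, it is charged $(D-1)W+s_x$, where $s_x$ counts the clauses of $S_x$ in which $x$ occurs. By (a), the value of $x$ satisfies all these clauses.

Hence $\Phi(\mathcal S)\le B+\sum_{x\text{ intact}}s_x$. By (b), the sets $S_x$ are distinct, hence disjoint, so the sum counts each satisfied clause at most once. □

*Proof of Theorem 1.* Both problems are in NP, since diameters and scores are computable in polynomial time. The graph $G$ is built in polynomial time. Let $\mathrm{opt}(\varphi)$ be the maximum number of simultaneously satisfiable clauses. Lemmas 1 and 2 give

$$B+\mathrm{opt}(\varphi)\le\Phi_{p,D}(G)\le\Phi_D(G)\le B+\mathrm{opt}(\varphi).\tag{1}$$

So each of the two optimal scores reaches $B+q$ if and only if $\varphi$ is satisfiable. □

**Figure 1. The graph for $C_1=x\vee y$ and $C_2=\neg y\vee\neg z$, with $D=3$ and $W=2$.** Double lines have weight 2, so $B=12$. Making only $x$ true gives the sets $P_x\cup\{C_1\}$, $P_y\cup\{C_2\}$ and $P_z$, of total score 14.

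```
level 0       C1
             /  \
level 1    x1    y1    z1
           ||    ||    ||
level 2    x2    y2    z2
           ||    ||    ||
level 3    x3    y3    z3
                   \  /
level 4             C2
```

### A.2 Hardness of approximation with maximum degree three

We use the following form of the PCP theorem [6, Section 2.1]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a fraction $\varepsilon$ of the clauses. We reduce the number of occurrences by the usual cycle of implications [12].

*Proof of Corollary 1.* Let $\psi$ be such a formula, with $N$ variables and $5N/3$ clauses. For each variable $x$, create ten variables $a_i,b_i$ and ten *links*

$$a_i\vee b_i,\qquad \neg b_i\vee\neg a_{i+1}\qquad(i\in\mathbb Z/5\mathbb Z).$$

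The links form the cycle of implications $\neg a_i\Rightarrow b_i\Rightarrow\neg a_{i+1}$. They all hold exactly when $a_i=a_0$ and $b_i=\neg a_0$ for all $i$.

In $\psi$, replace the $i$-th literal on $x$ by $a_i$ if it is $x$, and by $b_i$ if it is $\neg x$. Together with the links, this gives a monotone formula $\varphi$ with $p=10N$ and $q=35N/3$. Its clauses have at most three variables. Each variable occurs in at most two positive clauses and in one negative clause. With $W=3$, the graph $G$ therefore has maximum degree three and weights in $\{1,3\}$, and $B+q\le30DN$.

If $\psi$ is satisfiable, so is $\varphi$. Conversely, let an assignment falsify $u$ clauses of $\varphi$, and give each $x$ the value of its variable $a_0$. A falsified clause of $\psi$ either has a falsified image in $\varphi$, or contains a variable with a falsified link. So at most $5u$ clauses of $\psi$ are falsified. In the negative case of the gap problem, this forces $u\ge\varepsilon N/3$.

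By (1), both optimal scores equal $B+q$ in the positive case, and are at most $\left(1-\frac{\varepsilon}{90D}\right)(B+q)$ in the negative case. Any positive $\delta<\varepsilon/(90D)$ will do. □

### A.3 Hardness with a constant number of sets

We reduce from the NP-complete problem of deciding whether a graph $H$ has a clique of size $c\ge1$ [9]. We combine two known devices: stretching distances, as in hardness proofs for clubs [1, 10], and doubling the nodes, as for weighted bicliques [5].

*Proof of Proposition 1.* For each $s\ge1$, we build a graph $H_s$ with a distinct *terminal* $t_v$ for each node $v$ of $H$, such that:

1. if $u\ne v$ are not adjacent in $H$, then $t_u$ and $t_v$ are at distance more than $s$;
2. the terminals of any clique of $H$ lie in a node set inducing diameter at most $s$.

Take $H_1=H$, with $t_v=v$. For $H_2$, subdivide every edge of $H$ once, make the new nodes pairwise adjacent, and keep $t_v=v$. Nodes that are not adjacent in $H$ are then neither adjacent nor have a common neighbor. A clique together with the nodes subdividing its edges induces diameter at most two. To obtain $H_{s+2}$ from $H_s$, attach a leaf to each terminal and make it the new terminal. Distances between terminals grow by exactly two, and adding the leaves to a set of property 2 increases its diameter by at most two.

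Let $G$ have node set $V(H_{D-1})\times\{0,1\}$, with $(a,0)$ adjacent to $(b,1)$ when $a=b$ or $ab$ is an edge of $H_{D-1}$. Each step flips the second coordinate, while the first stays or moves along an edge. So if $a$ and $b$ are at distance $d$, the distances from $(a,i)$ to the two copies of $b$ are $d$ and $d+1$, in some order. The same holds for the subgraphs induced by any set $A$ and by $A\times\{0,1\}$.

Give weight $M=|E(G)|+1$ to the *heavy* edges $\{(t_v,0),(t_v,1)\}$, and weight 1 to the others. A single set scores at least $cM$ if and only if it contains at least $c$ heavy edges.

If $H$ has a clique of size $c$, let $A$ be given by property 2. Then $A\times\{0,1\}$ induces diameter at most $D$ and contains $c$ heavy edges. Conversely, if a set inducing diameter at most $D$ contains the heavy edges of $u\neq v$, then $t_u$ and $t_v$ are at distance at most $D-1$ in $H_{D-1}$. By property 1, $u$ and $v$ are adjacent. Thus $\Phi_{1,D}(G)\ge cM$ if and only if $H$ has a clique of size $c$.

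Finally, let $G'$ consist of $k$ disjoint copies of $G$. Each set of a family-matching lies within one copy and scores at most $\Phi_{1,D}(G)$, and we may take an optimal set in every copy. Hence $\Phi_{k,D}(G')=k\,\Phi_{1,D}(G)$, and the threshold $kcM$ completes the reduction. Membership in NP is as in Theorem 1. □
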